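\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\Fs}{F^{\mathrm{same}}}
\newcommand{\Fl}{F^{\mathrm{low}}}
\newcommand{\Ff}{F^{\mathrm{fin}}}
\newcommand{\dep}{\mathrm{depth}}

\title{Near-Shortest Paths that Rarely Leave One Spanning Tree,\\ and Source Routing in Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the shortest-path structure of an undirected graph can be carried by a single spanning tree. A shortest-path tree serves one source, and in general no tree serves all pairs with small stretch. Path-reporting hopsets serve all pairs with stretch $1+\eps$, but the paths that implement their edges overlap and form many cycles.

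We show that for every $0<\eps\le 1/2$, every connected undirected $n$-vertex graph with weights in $[1,W]$ has \emph{one} spanning tree $T$ such that \emph{every} two vertices are joined by a $(1+\eps)$-approximate shortest path with only $(\log nW)^{O(\log(1/\eps))}$ edges outside $T$. This is polylogarithmic for constant $\eps$ and polynomial $W$. The tree is computed deterministically in time polynomial in $n$ and $W$. Consequently, if packet headers may be computed from the whole graph, headers of that many bits suffice for routing with stretch $1+\eps$ while each vertex stores just two port numbers. For $2^{-\sqrt{\log n}}\le\eps\le 1/32$, we prove that the exponent $\Theta(\log(1/\eps))$ is optimal in both results, already for unweighted graphs.
\end{abstract}

\section{Introduction}

\subsection{Approximate Shortest Paths and Spanning Trees}

Let $G=(V,E,\omega)$ be a connected undirected graph on $n$ vertices, with weights in $[1,W]$. We call a spanning tree $T$ of $G$ a \emph{$(1+\eps,\beta)$-backbone} if every two vertices $u,v$ are joined in $G$ by a path of length at most $(1+\eps)d_G(u,v)$ that has at most $\beta$ edges outside $T$. Both relaxations are needed. With $\beta=0$, a cycle forces stretch $n-1$. With $\eps=0$, some graphs force $\beta=n^{\Omega(1)}$ (see Section~\ref{sec:lb}).

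The classical ways around the cycle are to ask for small stretch on average \cite{AKPW95}, or to use several trees \cite{ACEFN20,ES26}. In general graphs the stretch then grows with $n$, unless the number of trees is polynomial.

For stretch $1+\eps$, results of this kind are known when the tree is replaced by a sparse \emph{subgraph}. Kogan and Parter \cite{KP22} call such subgraphs \emph{missing spanners}, and derive them from hopsets. The hopsets with small support of Elkin and Shabat \cite{ES23} give subgraphs of near-linear size with $\beta=(\eps^{-1}\log\log n)^{O(\log\log n)}$. Sparsity, however, does not make a subgraph easy to navigate. If $G$ has bounded degree, then $G$ itself is such a subgraph. In a tree, a path is determined by its endpoints.

In this paper we show that for every $0<\eps\le1/2$, every graph as above has a $(1+\eps,\beta)$-backbone with
\begin{equation}\label{eq:beta}
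\beta=(\log nW)^{O(\log(1/\eps))}.
\end{equation}
We also show that $\beta=(\log n)^{\Omega(\log(1/\eps))}$ is necessary for unweighted graphs, when $2^{-\sqrt{\log n}}\le\eps\le1/32$. Our construction is deterministic and sequential, and takes time polynomial in $n$ and $W$. The constant in the exponent of (\ref{eq:beta}) is large, and we do not optimize it.

One consequence concerns minors that preserve the distances between $k$ terminals. For exact distances $O(k^4)$ vertices suffice \cite{KNZ14}, and for stretch below $2$ one may need $\Omega(k^2)$ vertices \cite{CGH16}. A backbone gives stretch $1+\eps$ with $O(\beta k^2)$ vertices.

\subsection{Hopsets}

A set $H$ of weighted edges is a \emph{$(1+\eps,\beta)$-hopset} if adding it to $G$ shortens no distance, and gives every pair a $(1+\eps)$-approximate shortest path with at most $\beta$ edges \cite{Coh94}. The hopsets of \cite{EN17,HP19} have near-linear size and $\beta=(\eps^{-1}\log\log n)^{O(\log\log n)}$.

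Our starting point is the path-reporting hopset of Elkin and Matar \cite{EM20}. Each of its edges remembers a path that implements it, and for any given source these \emph{memory paths} can be unfolded into an approximate shortest-path tree. A backbone lets one choose the tree before the source. It yields a hopset with fewer than $n$ edges, all of whose memory paths lie in the same spanning tree (Corollary~\ref{cor:hopset}).

To build a backbone we first build a hopset that is \emph{locally sparse}: for every $t$, a ball of radius $10t$ contains few hopset edges of scale $t$. (In this overview $\eps$ is constant and ``few'' means polylogarithmically many.) A memory path then meets few paths of larger or equal scale. Hence, if the paths are inserted into a forest from the largest scale down, each loses few edges.

Known constructions group dense areas into clusters and interconnect the rest \cite{EP01,TZ06,EN19,EM20}. They may leave polynomially many edges of one scale in one ball. We keep their device of jumping from the first to the last dense point of a path, but we measure density by the number of \emph{paths} that pass near a point. Suppose that at most $N$ paths pass through any area. We replace each path by pieces of three kinds.
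\begin{enumerate}
\item Pieces for which $N$ drops to $N^{0.9}$. These cost a negligible error.
\item Pieces on which the path follows one representative of a large group of similar paths. These cost a relative error of order $\eps$. The representatives are already locally sparse, so this error is never compounded.
\item A small fraction of the path, for which $N$ grows by a constant factor.
\end{enumerate}
After $O(\log\log n)$ phases the unfinished pieces are so short in total that stretch $O(\log n)$ suffices for them. We obtain a locally sparse hopset with this stretch from flows of concave cost. Concavity forces nearby branches of such a flow to merge.

\subsection{Source Routing}

When a packet carries only the name of its destination, stretch below $3$ requires routing tables of $\Omega(n)$ bits \cite{GG01}. In \emph{source routing}, the packet starts with a header prepared by a party that knows the graph. With no tables, this header must list the whole path. The question is whether tables and headers can both be small.

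The path-reporting hopsets of \cite{EN17} can be used to get stretch $1+\eps$ with tables of roughly $n^{\rho}$ bits and headers of length exponential in $1/\rho$. Balancing the two gives $2^{\tilde O(\sqrt{\log n})}$. With a backbone, tables have $2\lceil\log n\rceil$ bits and headers have $O(\beta\log^2n)$ bits. The table size is optimal up to a constant factor in weighted graphs, unless headers exceed $\sqrt n$ bits. In the range of $\eps$ above, the exponent in the header length is optimal up to a constant factor, even for tables of $2^{\sqrt{\log n}}$ bits.

\subsection{Related Work}

Routing with stacks of labels was studied by Gupta, Kumar and Rastogi \cite{GKR01}. We route inside the tree along heavy paths \cite{ST83}, as in \cite{FG01,TZ01}. Charging edges to pairs of intersecting shortest paths is due to Coppersmith and Elkin \cite{CE06}. Concave-cost networks go back to Gilbert \cite{Gil67}, and our cost function is built from the functions $\min\{x,2^j\}$ used by Goel and Estrin \cite{GE05}. We choose the sinks of these flows by sampling at all densities, as in Bourgain's embedding \cite{Bou85}.

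Our lower bound modifies the recursive graphs of Abboud, Bodwin and Pettie \cite{ABP18}. Their construction with $k$ levels needs $\eps=O(1/k)$. We avoid this by letting two copies of the recursion take turns, in place of the long edges that separate consecutive copies there.

\subsection{Preliminaries}

Logarithms are to base $2$. We assume $n\ge4$ and write $L=\lfloor\log n\rfloor+1$, so that $n<2^L$. Until Section~\ref{sec:rescale}, and in Appendix~\ref{app}, the graph $G$ is unweighted. We write $d=d_G$ and $B(x,r)=\{y: d(x,y)\le r\}$.

Break ties between shortest paths by giving the $i$th edge length $1+2^{-i}$. This selects a shortest $u$--$v$ path $\pi(u,v)$ for all $u,v$. If two selected paths meet, their intersection is a single subpath.

A \emph{link} is an ordered pair $e=(u,v)$ of distinct vertices. Its \emph{tail} is $u$, its length is $|e|=d(u,v)$, and its path is $\pi(e)=\pi(u,v)$. A \emph{route} is a walk whose steps, called \emph{hops}, are edges of $G$ or links used in either direction. A set of links is a \emph{$(t,N)$-family} if each has length at most $t$, and for every vertex $z$ at most $N$ of them have their tail in $B(z,10t)$. We call $t$ the \emph{scale} of the family.

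For an integer $s\ge1$, the \emph{$s$-chop} of a shortest path $P$ consists of the $\lceil |P|/s\rceil$ links obtained by cutting $P$ after every $s$ edges. Since $P$ is a shortest path,
\begin{equation}\label{eq:chop}
\text{a ball of radius $10s$ contains at most $21$ tails of the $s$-chop of $P$.}
\end{equation}

\subsubsection{The Routing Model}
The edges at each vertex are numbered by an adversary, and these numbers are called \emph{ports}. Given the graph and its ports, a \emph{source routing scheme} assigns a table to each vertex and an initial header to each ordered pair of vertices. A vertex that holds a packet applies a fixed deterministic rule to its own identity, its table, the header and the arrival port. It either accepts the packet, or rewrites the header and chooses a port. The scheme has stretch $1+\eps$ if the packet for each pair $(u,v)$, started at $u$, is accepted at $v$ after travelling at most $(1+\eps)d(u,v)$.

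\subsection{Outline}
Section~\ref{sec:alg} describes the construction. Section~\ref{sec:analysis} analyzes it, and ends with our main result, Theorem~\ref{thm:main}. Section~\ref{sec:routing} derives the applications, and Section~\ref{sec:lb} proves the lower bounds (Theorem~\ref{thm:lb}). Appendix~\ref{app} builds the hopset with logarithmic stretch.

\section{The Algorithm}\label{sec:alg}

The input is a connected unweighted graph $G$ and a parameter $0<\eps\le1/2$. Let $Q$ be the smallest power of two with $Q\ge2^{11}/\eps$, and set
\[
\ell=16\lceil\log L\rceil,\qquad K=Q^2,\qquad U=2^{\ell}K,\qquad N^*=U^{300}.
\]
The algorithm builds a collection $\mathcal H$ of families, and then turns $\mathcal H$ into a tree. Initially $\mathcal H$ consists of the families given by the next lemma, which is proved in Appendix~\ref{app}.

\medskip\noindent\textbf{Lemma \ref{lem:crude}.} \emph{One can compute deterministically, in polynomial time, $O(L^4)$ families, each a $(t,41)$-family for some $t$, such that every two vertices $x,y$ are joined by a route of length at most $16L\cdot d(x,y)$ that consists of $O(L^4)$ edges and links of these families.}
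\medskip

For each $t_0\in\{1,2,4,\dots,2^L\}$, the links with length in $(t_0/2,t_0]$ form a $(t_0,n^2)$-family. These are the \emph{active} families of phase $0$. Each pair of vertices starts with the route that consists of its own link. In phase $i=0,1,\dots,\ell$, every active family $F$, with its declared parameters $(t,N)$, is handled by the first rule that applies.
\begin{enumerate}
\item[(a)] If $t<U$, each link $e\in F$ is replaced by the edges of $\pi(e)$.
\item[(b)] If $N<N^*$, the family $F$ is added to $\mathcal H$.
\item[(c)] If $i=\ell$, each link of $F$ is replaced by its route from Lemma~\ref{lem:crude}.
\item[(d)] Otherwise $F$ is \emph{split} into families $\Fs$, $\Fl$ and $\Ff$, and each of its links is replaced by a route of edges and links of these families. The first two are active in phase $i+1$, and the third is added to $\mathcal H$.
\end{enumerate}
Every link on a route is labelled by the family that it was taken from, and is replaced according to that family.

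\subsection{Splitting a Family}

Fix a $(t,N)$-family $F$, where $t\ge U$ is a power of two and $N\ge N^*$. Let $s=t/K$ and $\sigma=t/U$. These are powers of two, and $1\le\sigma\le s$.

\subsubsection{Hubs and Popular Vertices}
Let $\mathrm{load}(x,r)$ be the number of links of $F$ whose paths meet $B(x,r)$. A vertex $x$ is a \emph{hub} if $\mathrm{load}(x,20\sigma)>N^{2/3}$. It is \emph{popular} if $\mathrm{load}(x,20s)>N^{8/9}$.

Select a maximal set of hubs with pairwise distances greater than $60\sigma$. These are the \emph{hub centers}, and each hub $x$ is assigned one, $h(x)$, within distance $60\sigma$. Likewise, select a maximal set of popular vertices with pairwise distances greater than $60s$. These are the \emph{popular centers}, and each popular $x$ is assigned one, $c(x)$, within distance $60s$.

\begin{lemma}\label{lem:centers}
A ball $B(z,3t)$ contains at most $UN^{1/3}$ hub centers and at most $KN^{1/9}$ popular centers.
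\end{lemma}
\begin{proof}
Let $(r,M)$ be $(20\sigma,N^{2/3})$ for hub centers, and $(20s,N^{8/9})$ for popular centers. Consider the balls of radius $r$ around the centers in $B(z,3t)$. Each meets more than $M$ paths. The tails of all these paths lie in $B(z,4t+r)\subseteq B(z,10t)$, so there are at most $N$ such paths. Vertices of different balls are more than $r$ apart, so one path meets at most $t/r+1$ of the balls. Thus there are at most $(t/r+1)N/M$ centers.
\end{proof}

For each $e\in F$ we partition the vertices of $\pi(e)$ into subpaths. If $\pi(e)$ contains a hub, the subpath from its first hub to its last hub is the \emph{core}. Removing the core, if there is one, leaves at most two subpaths. In each of them that contains a popular vertex, the subpath from the first to the last popular vertex is a \emph{span}. At most four subpaths remain, and we call them \emph{quiet}. Note that spans contain no hubs, and quiet subpaths contain no popular vertices. At most six edges join consecutive subpaths.

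\subsubsection{Representatives}
A span is \emph{long} if its length is at least $Qs$, and \emph{short} otherwise. A long span from $x$ to $y$ joins the \emph{group} indexed by $(c(x),c(y))$. Spans of different links are counted separately. A group is \emph{large} if it has at least $N^{2/3}$ spans, and \emph{small} otherwise.

\begin{lemma}\label{lem:rep}
One can choose, deterministically and in polynomial time, a representative span from each large group, so that every ball of radius $10\sigma$ meets at most $L+3$ representatives.
\end{lemma}
\begin{proof}
Suppose that $B(z,10\sigma)$ contains a vertex $z'$ of a span. Then $z'$ is not a hub, and $B(z,10\sigma)\subseteq B(z',20\sigma)$. Hence every ball of radius $10\sigma$ meets at most $2N^{2/3}$ spans.

Choose the representatives uniformly and independently, and let $X_z$ count those that meet $B(z,10\sigma)$. If group $g$ contributes to $X_z$ with probability $p_g$, then $\sum_gp_g\le2$, and so $\mathbb E[2^{X_z}]=\prod_g(1+p_g)<8$. The method of conditional expectations finds a choice with $\sum_z2^{X_z}\le8n$.
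\end{proof}

\subsubsection{Rerouting}
The route for $e\in F$ keeps the edges between the subpaths of $\pi(e)$, and treats the subpaths as follows.
\begin{enumerate}
\item The $s$-chop of a quiet subpath goes to $\Fl$.
\item A core from $x$ to $y$ is replaced by $\pi(x,h(x))$, $\pi(h(x),h(y))$ and $\pi(h(y),y)$. The $s$-chop of the middle path goes to $\Fl$, and the $s$-chops of the other two go to $\Fs$.
\item The $s$-chop of a short span goes to $\Fs$.
\item The $s$-chop of a span in a small group goes to $\Fl$.
\item Consider a span from $x$ to $y$ in a large group, whose representative goes from $x^*$ to $y^*$. It is replaced by $\pi(x,x^*)$, the representative, and $\pi(y^*,y)$. The $\sigma$-chop of the representative goes to $\Ff$, and the $s$-chops of the other two paths go to $\Fs$.
\end{enumerate}
In item 5 we have $d(x,x^*),d(y,y^*)\le120s$, because the two spans have the same centers. Recall that families are sets, so a link produced several times is kept once.

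\begin{lemma}\label{lem:sparse}
$\Fs$ is an $(s,126N)$-family, $\Fl$ is an $(s,\lfloor N^{0.9}\rfloor)$-family, and $\Ff$ is a $(\sigma,21(L+3))$-family.
\end{lemma}
\begin{proof}
The claim for $\Ff$ follows from (\ref{eq:chop}) and Lemma~\ref{lem:rep}. For the other two, fix a ball $B=B(z,10s)$. By (\ref{eq:chop}), it suffices to count the chopped paths that meet $B$.

A link $e$ contributes at most six paths to $\Fs$, all within distance $120s$ of $\pi(e)$. If one of them meets $B$, the tail of $e$ lies in $B(z,10t)$. This gives at most $6N$ paths.

For $\Fl$ there are three kinds of paths. If $B$ contains a vertex $z'$ of a quiet subpath, then $z'$ is not popular and $B\subseteq B(z',20s)$. So $B$ meets at most $4N^{8/9}$ quiet subpaths. A path $\pi(h(x),h(y))$ from item 2 has length at most $t+120\sigma\le2t$. If it meets $B$, both its ends lie in $B(z,3t)$, and by Lemma~\ref{lem:centers} there are at most $U^2N^{2/3}$ such paths. If a span from item 4 meets $B$, both centers of its group lie in $B(z,3t)$. So there are at most $K^2N^{2/9}\cdot N^{2/3}$ such spans. In total, the number of links of $\Fl$ with tails in $B$ is at most
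\[
21\left(4N^{8/9}+U^2N^{2/3}+K^2N^{8/9}\right)\le126\,U^2N^{8/9}\le N^{0.9},
\]
since $N^{1/90}\ge U^3$.
\end{proof}

These are the parameters that the algorithm declares for the three families.

\begin{lemma}\label{lem:route}
The route for $e\in F$ has at most $6$ edges, at most $2U$ hops from $\Ff$, and at most $2K$ hops from $\Fs$ and $\Fl$ together. At most $3Q$ of its hops are from $\Fs$. If its hops from $\Ff$ have total length $\varphi$, then its length is at most
\[
|e|+240\sigma+(480/Q)\,\varphi .
\]
\end{lemma}
\begin{proof}
There are at most two representatives on the route, each of length at most $t=U\sigma$. The core contributes at most $120$ hops from $\Fs$, and each span at most $\max\{Q,240\}=Q$. This is at most $3Q$ in total. The hops from $\Fl$ come from at most seven paths of total length at most $t+120\sigma$, so there are at most $K+127$ of them. Also, $3Q+K+127\le2K$.

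Only items 2 and 5 change the length. By the triangle inequality, item 2 adds at most $4\cdot60\sigma$. Each use of item 5 adds at most $4\cdot120s$, and contributes at least $Qs$ to $\varphi$, since the representative is long.
\end{proof}

\subsection{Constructing the Tree}

List the links of $\mathcal H$ family by family, in non-increasing order of scale. Start with an empty forest. For each link $e$ in turn, scan $\pi(e)$ from its tail, and insert every edge that does not close a cycle. Finally, extend the forest to a spanning tree $T$. Let $\Gamma$ be the sum of the parameters $N$ over all families of $\mathcal H$.

\begin{lemma}\label{lem:tree}
For every link $e$ of $\mathcal H$, the path $\pi(e)$ has at most $\Gamma^2$ edges outside $T$.
\end{lemma}
\begin{proof}
Let $X$ be the set of links, listed no later than $e$, whose paths meet $\pi(e)$. If $e'\in X$ comes from a family of scale $t'$, then $|e|,|e'|\le t'$, so the tails of $e$ and $e'$ are within distance $2t'$. Hence $|X|\le\Gamma$.

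Consider an edge of $\pi(e)$ outside $T$. Let $e'$ be the first link whose path contains it, and suppose that $\pi(e')$ traverses it from $x$ to $y$. The edge closed a cycle, so $y$ lies on $\pi(e'')$ for some link $e''$ listed before $e'$. The vertex $x$ is not on $\pi(e'')$, since otherwise this shortest path would contain the edge. As $\pi(e')\cap\pi(e'')$ is a subpath, $y$ is its first vertex along $\pi(e')$. Thus the pair $(e',e'')\in X\times X$ determines the edge.
\end{proof}

\section{Analysis of the Construction}\label{sec:analysis}

Fix distinct vertices $u,v$, and let $t_0$ be the power of two with $t_0/2<d(u,v)\le t_0$. After phase $\ell$, their route consists of edges of $G$ and links of $\mathcal H$. By Lemma~\ref{lem:route}, at the start of phase $i$ it has at most $(2K)^i$ active hops. Their families have scale $t_0/K^i$.

\subsection{Analysis of the Number of Non-Tree Edges}

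\begin{lemma}\label{lem:count}
The walk obtained from the final route by replacing each link with its path has $L^{O(\log(1/\eps))}$ edges outside $T$.
\end{lemma}
\begin{proof}
There are at most $(L+1)2^{\ell+1}$ active families in all phases together. Each adds to $\mathcal H$ at most one family, with parameter at most $N^*$. Hence
\[
\Gamma\le(L+1)2^{\ell+1}N^*+O(L^4)=(L/\eps)^{O(1)}.
\]
Under each of the rules (a)--(d), an active hop yields $O(U+L^4)$ hops that are no longer active. So the final route has $O((2K)^{\ell}(U+L^4))$ hops. By Lemma~\ref{lem:tree}, each contributes at most $\Gamma^2$ edges outside $T$. The claim follows, as $K=O(1/\eps^2)$ and $\ell=O(\log L)$.
\end{proof}

\subsection{Analysis of the Running Time}

There are $L^{O(1)}$ families, each with at most $n^2$ links. If $U>2n$, rule (a) applies to all families in phase $0$. Otherwise all parameters have $O(\log n)$ bits. Loads, centers, groups, representatives and the tree are all computed in polynomial time. Together with Lemma~\ref{lem:crude}, this shows that the algorithm is deterministic and runs in time $n^{O(1)}$, with an exponent independent of $\eps$.

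\subsection{Analysis of the Stretch}

We first show that rule (c) applies only to a tiny part of the route.

\begin{lemma}\label{lem:left}
The hops of the route that are replaced by rule (c) have total length at most $(24/Q)^{\ell/2}t_0$.
\end{lemma}
\begin{proof}
A family of phase $\ell$ arises from the initial family by a sequence of $\ell$ choices between ``same'' and ``low''. Initially $\log N\le2L$. A family is split only if $N\ge N^*$, and then $126N\le N^{1.01}$. So ``same'' multiplies $\log N$ by at most $1.01$, and ``low'' by at most $0.9$. If at least $\ell/2$ choices are ``low'', then, as $0.909^8<1/2$,
\[
\log N\le2L\cdot0.909^{\ell/2}\le2L\cdot2^{-\ell/16}\le2,
\]
and rule (c) is not reached.

Thus rule (c) applies only to families with more than $\ell/2$ choices ``same''. There are at most $2^\ell$ of them. By Lemma~\ref{lem:route}, each contains at most $(3Q)^{\ell/2}(2K)^{\ell/2}$ hops of the route. Each hop has length at most $t_0/K^\ell$. The product of these three bounds is $(24/Q)^{\ell/2}t_0$.
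\end{proof}

\begin{lemma}\label{lem:stretch}
The length $D$ of the final route is at most $(1+\eps)d(u,v)$.
\end{lemma}
\begin{proof}
Rules (a) and (b) do not change the length. Note that $24/Q\le\eps/64$ and $2^\ell\ge L^{16}$. By Lemma~\ref{lem:left}, rule (c) adds at most
\[
16L\cdot(\eps/64)^{\ell/2}\cdot2d(u,v)\le\eps\,d(u,v)/8.
\]
For rule (d) we sum the two error terms of Lemma~\ref{lem:route}. The terms $240\sigma$ sum to at most
\[
\sum_{i=0}^{\ell-1}(2K)^i\cdot\frac{240\,t_0}{K^iU}\le\frac{240\,t_0}{K}\le\eps\,d(u,v)/8.
\]
Hops from the families $\Ff$ are never replaced, so the values $\varphi$ sum to at most $D$. Their terms therefore contribute at most $(480/Q)D\le\eps D/4$. We get $D\le(1+\eps/4)d(u,v)+\eps D/4$, which implies the lemma.
\end{proof}

Removing cycles from a walk increases neither its length nor its number of non-tree edges. By Lemmas~\ref{lem:count} and~\ref{lem:stretch}, the tree $T$ is a $(1+\eps,(\log n)^{O(\log(1/\eps))})$-backbone of the unweighted graph $G$.

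\subsection{Rescaling}\label{sec:rescale}

Now let $G$ have weights in $[1,W]$. If $\eps<1/n$, then $(\log nW)^{\log(1/\eps)}\ge n$, and any spanning tree will do. Otherwise, replace each edge $e$ by a path of $\lceil3\omega(e)/\eps\rceil$ unit edges. The resulting graph $G'$ has $O(n^3W)$ vertices. Up to the common factor $3/\eps$, the length of every path grows by a factor between $1$ and $1+\eps/3$.

Build a backbone $T'$ of $G'$ with parameter $\eps/3$. Let $T$ consist of the edges of $G$ whose paths lie entirely in $T'$. A simple path in $G'$ between vertices of $G$ is a path of $G$. In particular $T$ is a spanning tree of $G$. Every edge of such a path outside $T$ contains a unit edge outside $T'$. Since $(1+\eps/3)^2\le1+\eps$, we obtain our main result.

\begin{theorem}\label{thm:main}
Let $G$ be a connected undirected graph on $n$ vertices with weights in $[1,W]$, and let $0<\eps\le1/2$. There is a spanning tree $T$ of $G$ such that every two vertices $u,v$ are joined by a path of length at most $(1+\eps)d_G(u,v)$ with at most
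\[
\beta=(\log nW)^{O(\log(1/\eps))}
\]
edges outside $T$. The tree and the paths can be computed deterministically in time polynomial in $n$ and $W$.
\end{theorem}

\section{Source Routing and Path-Reporting Hopsets}\label{sec:routing}

Throughout this section $G$, $\eps$, $T$ and $\beta\ge1$ are as in Theorem~\ref{thm:main}. Root $T$ arbitrarily, and let each inner vertex mark a child with a largest subtree as \emph{heavy}. The edges to heavy children form disjoint \emph{heavy paths}. Every path in $T$ consists of $O(\log n)$ subpaths of heavy paths and $O(\log n)$ other edges \cite{ST83}. Hence each path of Theorem~\ref{thm:main} consists of $O(\beta\log n)$ such subpaths and single edges.

Each vertex stores the ports to its parent and to its heavy child. The header is a list of instructions of three forms: go to the parent $j$ times, go to the heavy child $j$ times, or leave through port $p$. A vertex carries out one step of the first instruction, and then decrements or deletes it. It accepts the packet if the list is empty. This proves the following theorem.

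\begin{theorem}\label{thm:routing}
For $G$, $\eps$ and $\beta$ as in Theorem~\ref{thm:main}, there is a source routing scheme with stretch $1+\eps$, tables of $2\lceil\log n\rceil$ bits, and headers of $O(\beta\log^2n)$ bits.
\end{theorem}

\begin{corollary}\label{cor:hopset}
$G$ has a $(1+\eps,O(\beta\log^2n))$-hopset with fewer than $n$ edges, each of which is implemented by a path of the same weight in $T$.
\end{corollary}
\begin{proof}
On each heavy path $v_0,v_1,\dots$, join $v_{i2^j}$ to $v_{(i+1)2^j}$ for all $i\ge0$ and $j\ge1$ for which both exist. The weight of this edge is the distance in $T$. Fewer than $n$ edges are added, and every subpath of a heavy path can now be traversed in $O(\log n)$ hops.
\end{proof}

\begin{corollary}
For any $p$ pairs of vertices, $G$ has a weighted minor with $O(\beta p)$ vertices and edges that contains these vertices, shortens no distance between them, and has stretch at most $1+\eps$ on the $p$ pairs.
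\end{corollary}
\begin{proof}
The union of the $p$ paths of Theorem~\ref{thm:main} is a forest plus at most $\beta p$ edges. It has at most $2p$ vertices of degree one, and hence at most $2p+2\beta p$ vertices of degree at least three. Suppress the vertices of degree two that belong to no pair, adding up the weights.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

We first note that tables of $\Omega(\log n)$ bits are necessary. Take a path of $k=\lfloor\sqrt n\rfloor$ vertices with unit weights, and attach $k-1$ leaves to each of them by edges of weight $n$. A packet sent from one end to the other with stretch at most $2$ visits no leaf. Fix the ports that lead backwards along the path. The header and the $k$ tables on the path then determine the $k-1$ forward ports, one after another, and each has $k$ possible values. So headers of at most $\sqrt n$ bits force tables of $(1/2-o(1))\log n$ bits.

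The rest of this section bounds $\beta$ and the header length.

\subsection{The Construction}

Fix integers $r,\Delta\ge2$. For each $k\ge0$ we define a set $\Pi_k$ and a sequence of $m_k=(2r)^k$ equivalence relations $\sim_1,\dots,\sim_{m_k}$ on it. The set $\Pi_0$ has $\Delta$ elements, and its only relation has one class.

For $k\ge1$, identify $\Pi_{k-1}$ with $\{1,\dots,p\}$. Let $M=rp^2$ and $g(a)=(a,a^2)\in\mathbb Z_M^2$. An element of $\Pi_k$ consists of two \emph{halves}, each a pair $(a,z)\in\Pi_{k-1}\times\mathbb Z_M^2$. The relations come in $2r$ \emph{blocks} $(j,c)$, where $0\le j<r$ and $c\in\{1,2\}$, in lexicographic order. Each block has $m_{k-1}$ relations. In the $q$th relation of block $(j,c)$, two elements are equivalent if their $c$th halves $(a,z)$ and $(a',z')$ satisfy
\[
a\sim_qa'\qquad\text{and}\qquad z+j\,g(a)=z'+j\,g(a'),
\]
and their other halves are equal.

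By induction, all classes have size $\Delta$. Also, no two distinct elements are equivalent in two consecutive relations. Within a block this follows by induction, and consecutive blocks change different halves. Finally $|\Pi_k|=r^4p^{10}$, so $|\Pi_k|\le(r\Delta)^{10^k}$.

The graph $G_k$ has a vertex for each class of each relation. For $\alpha\in\Pi_k$ and $1\le t<m_k$, it has an edge $(t,\alpha)$ between the classes of $\alpha$ in $\sim_t$ and $\sim_{t+1}$. We say that $\alpha$ \emph{owns} this edge. The graph is simple and has at most $(r\Delta)^{2\cdot10^k}$ vertices. The \emph{terminals} of $\alpha$ are its classes in the first and last relations. They are at distance $m_k-1$.

\subsection{Analysis of the Detours}

A \emph{trip for $\alpha\in\Pi_k$} is a sequence of \emph{states} $(t,\alpha')\in\{0,\dots,m_k\}\times\Pi_k$ that starts at $(0,\alpha)$ and ends at $(m_k,\alpha)$. Each step from $(t,\alpha')$ to $(t',\alpha'')$ has a \emph{type} $q$, such that $t,t'\in\{q-1,q\}$ and $\alpha'\sim_q\alpha''$. Every type occurs at least once. The \emph{excess} of the trip is its number of steps minus $m_k$. A \emph{position} $t$ is \emph{wrong} if it occurs in exactly one state of the sequence, and this state is not $(t,\alpha)$.

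\begin{lemma}\label{lem:trip}
A trip with excess $x$ has at most $2rx$ wrong positions.
\end{lemma}
\begin{proof}
We use induction on $k$. The first and last positions are never wrong, which settles $k=0$. Let $k\ge1$. If $x\ge m_{k-1}$, then $2rx\ge m_k$ and we are done. So assume $x<m_{k-1}$. Then the trip never crosses a whole block backwards. Hence all steps of block $(j,c)$ precede all steps of block $(j+1,c)$.

Fix $c$. The $c$th half changes only in the blocks $(j,c)$. Let $(a_j,z_j)$ be its value before the first step of block $(j,c)$, and let $(a_r,z_r)=(a_0,z_0)$ be its final value. Block $(j,c)$ preserves $z+jg(a)$, so
\[
z_j+j\,g(a_j)=z_{j+1}+j\,g(a_{j+1}).
\]
Summing over $0\le j<r$ gives $\sum_{j=1}^{r-1}g(a_j)=(r-1)g(a_0)$. By the choice of $M$, this holds over the integers. It implies $\sum_{j=1}^{r-1}(a_j-a_0)^2=0$. Therefore $(a_j,z_j)=(a_0,z_0)$ for all $j$. In other words, each half agrees with $\alpha$ before and after each of its blocks.

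Between two successive steps of block $(j,c)$, the trip returns to the same position and does not change the $c$th half. So the steps of this block, restricted to the coordinate $a$ of the $c$th half, form a trip for $a_0\in\Pi_{k-1}$. The excesses of these $2r$ trips sum to $x$.

Let $t$ be a wrong position, in the range of block $(j,c)$. Since $t$ occurs once, all earlier steps have types at most $t$, and all later steps have larger types. So no block of the other half is in progress, and that half agrees with $\alpha$. If the coordinate $a$ of the $c$th half were $a_0$, then $z$ would be $z_0$, because $z+jg(a)$ is preserved. Hence $t$ is wrong also in the trip of block $(j,c)$. The lemma follows by summing the induction hypothesis over the blocks.
\end{proof}

Let $k\ge1$ and $m=m_k$, and assume $(4r+3)\eps\le1/2$. A walk with $m-1+x$ edges between the terminals of $\alpha$ gives a trip with excess $x$: its states are $(0,\alpha)$, the edges of the walk, and $(m,\alpha)$. At most $x$ positions occur more than once. By Lemma~\ref{lem:trip}, a walk of stretch at most $1+\eps$ has the following two properties.
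\begin{enumerate}
\item[(W1)] It uses at least $(1-(2r+1)\eps)(m-1)$ distinct edges owned by $\alpha$.
\item[(W2)] It uses at most $(2r+2)\eps(m-1)$ edges not owned by $\alpha$.
\end{enumerate}

\subsection{Trees and Headers}

Let $G$ be a connected component of $G_k$, and let $\Pi$ be the set of owners of its edges. Then $G$ has $\nu=m|\Pi|/\Delta$ vertices and $\mu=(m-1)|\Pi|$ edges.

\begin{lemma}\label{lem:lbtree}
If $\Delta\ge8$, every $(1+\eps,\beta)$-backbone of $G$ has $\beta\ge m/4$.
\end{lemma}
\begin{proof}
The tree has fewer than $\nu$ edges, so some $\alpha\in\Pi$ owns fewer than $m/8$ of them. By (W1), $\beta\ge(m-1)/2-m/8\ge m/4$.
\end{proof}

\begin{lemma}\label{lem:lbroute}
Suppose that $m\ge12$ and $\Delta\ge8(S+46)$. A source routing scheme for $G$ with stretch $1+\eps$ and tables of at most $S$ bits needs, for some port numbering, an initial header of at least $m/4$ bits.
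\end{lemma}
\begin{proof}
Fix the tables, and the initial headers of the $|\Pi|$ terminal pairs. Then number the ports of each vertex independently and uniformly at random. Send the packets one after another, each for at most $(1+\eps)(m-1)$ steps. Reveal the two ports of an edge when it is first traversed. Call such a first traversal a \emph{trial}, and call it \emph{successful} if the packet is that of the owner of the edge. There are at most $\mu$ trials. If all packets arrive with stretch at most $1+\eps$, then by (W1) and (W2) at least $(1-(4r+3)\eps)\mu\ge\mu/2$ trials are successful.

Given the past, the edge taken in a trial is uniform among the untraversed edges of the current vertex. At most two of them are owned by the element whose packet is being sent. So if at least $16$ are untraversed, the trial succeeds with probability at most $1/8$. At most $15\nu$ trials have fewer untraversed edges. By a union bound over the set of successful trials, all packets arrive with the required stretch with probability at most
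\[
2^{\mu}\cdot8^{-(\mu/2-15\nu)}=2^{45\nu-\mu/2}.
\]
If headers have at most $H$ bits, there are at most $2^{(S+1)\nu+(H+1)|\Pi|}$ choices of tables and headers. Every port numbering is served by some choice, so $(S+46)\nu+(H+1)|\Pi|\ge\mu/2$. This gives $H+1\ge(m-1)/2-m/8$, and hence $H\ge m/4$.
\end{proof}

Let $n$ be large and $2^{-\sqrt{\log n}}\le\eps\le1/32$. Set
\[
r=\left\lfloor\frac1{16\eps}\right\rfloor,\qquad S=\left\lfloor2^{\sqrt{\log n}}\right\rfloor,\qquad\Delta=8(S+46),\qquad k=\left\lfloor\log_{10}\frac{\sqrt{\log n}}6\right\rfloor.
\]
Then $r\ge2$ and $(4r+3)\eps\le1/2$. Since $\log(r\Delta)\le3\sqrt{\log n}$, the graph has at most $n$ vertices. Also $2r\ge(1/\eps)^{1/5}$ and $k=\Omega(\log\log n)$, so $m=(\log n)^{\Omega(\log(1/\eps))}$. Lemmas~\ref{lem:lbtree} and~\ref{lem:lbroute} now give the following theorem.

\begin{theorem}\label{thm:lb}
There is a constant $c>0$ such that, for all sufficiently large $n$ and all $2^{-\sqrt{\log n}}\le\eps\le1/32$, some connected unweighted graph on at most $n$ vertices has the following properties.
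\begin{enumerate}
\item Every $(1+\eps,\beta)$-backbone has $\beta\ge(\log n)^{c\log(1/\eps)}$.
\item Every source routing scheme with stretch $1+\eps$ and tables of at most $2^{\sqrt{\log n}}$ bits needs, for some port numbering, headers of at least $(\log n)^{c\log(1/\eps)}$ bits.
\end{enumerate}
\end{theorem}

For exact paths, take $\eps=0$, $k=1$ and $r=\Delta=\lfloor n^{1/40}\rfloor$. The same two lemmas show that $\beta=n^{\Omega(1)}$, and that tables or headers must have $n^{\Omega(1)}$ bits.

\appendix

\section{Locally Sparse Hopsets with Logarithmic Stretch}\label{app}

In this appendix we prove Lemma~\ref{lem:crude}. We first connect all vertices to a given set of roots by a forest whose branches stay apart. We then choose root sets so that every pair of vertices shares a nearby root in one of the forests.

\subsection{Forests of Concave Cost}

Let $A\subseteq V$ be nonempty, and consider a spanning forest of $G$ with one tree rooted at each vertex of $A$. A vertex $v\notin A$ has \emph{rank} $j$ if its subtree has size in $[2^j,2^{j+1})$. Note that $0\le j<L$. A vertex of rank $j$ has at most one child of rank $j$. So the vertices of rank $j$ form disjoint upward paths, which we call \emph{chains}. Let $\lambda(v)$ be the number of vertices in the chain of $v$ from $v$ upwards, including $v$. Set $\eta=1/(2L)$ and $b=2L(L+1)$.

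\begin{lemma}\label{lem:forest}
One can compute in polynomial time such a forest with the following properties.
\begin{enumerate}
\item[(F1)] $\dep(v)\le(1+\eta)d(v,A)$ for every $v$.
\item[(F2)] $\dep(v)-\dep(v')\le2d(v,v')$ for every ancestor $v'$ of $v$.
\item[(F3)] $\lambda(u)+\lambda(v)\le4b\cdot d(u,v)$ whenever $u,v$ lie in distinct chains of the same rank.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(x)=bx+\sum_{j=0}^{L}\min\{x,2^j\}$. This function is concave, and its slopes lie in $[b,(1+\eta)b]$. A \emph{flow} assigns a non-negative integer to each directed copy of each edge, so that every vertex outside $A$ has net outflow $1$. Its cost is the sum of $f$ over these values. A forest defines a flow, in which each vertex sends the size of its subtree to its parent.

Every flow can be turned into a forest of no larger cost. Indeed, identify the vertices of $A$, and suppose that the support, viewed as an undirected multigraph, contains a cycle. If the cycle is directed, reduce the flow on it until an arc is empty. Otherwise, the feasible amounts to push around it form a bounded interval. The cost is concave on this interval, so one of its endpoints is no worse than the current flow, and there an arc is empty. In both cases the support shrinks. When no cycle is left, the support is a forest directed towards $A$.

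Start from a BFS forest. Its cost is an integer polynomial in $n$. So it suffices to show that a violation of (F1), (F2) or (F3) yields a strictly cheaper flow.

Removing one unit from a forest path saves at least $b$ per edge. Sending it along a shortest path instead costs at most $(1+\eta)b$ per edge. This handles (F1) and (F2).

For (F3), let $u,v$ have rank $j$, and let $w=2^j$. Form one new flow by removing $w$ units from the path from $u$ to its root, adding $w$ units to the path from $v$ to its root, and then sending $w$ units along $\pi(u,v)$. Form a second flow with $u$ and $v$ exchanged. We add up the two changes in cost. The paths between $u$ and $v$ contribute at most $4bw\cdot d(u,v)$. An edge on both root paths contributes nothing. An edge with flow $x$ on exactly one of them contributes
\[
f(x+w)+f(x-w)-2f(x)\le0.
\]
The first $\lambda(u)$ edges above $u$ and the first $\lambda(v)$ edges above $v$ are of this kind, and have $w\le x<2w$. For such $x$, the term $\min\{\cdot,w\}$ of $f$ contributes $x-2w$, the term $\min\{\cdot,2w\}$ contributes $w-x$, and all other terms contribute at most $0$. So the two changes sum to at most $w\,(4b\cdot d(u,v)-\lambda(u)-\lambda(v))$. If (F3) fails, one of the two flows is cheaper.
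\end{proof}

\begin{lemma}\label{lem:toroot}
For the forest of Lemma~\ref{lem:forest} there are at most $L^2$ families, each a $(t,41)$-family for some $t$, such that every vertex $v$ reaches its root by a route of length at most $\dep(v)$ that consists of $O(L^4)$ edges and links of these families.
\end{lemma}
\begin{proof}
Let $C=41b$. For each rank $j$ and each power of two $t<2^L$, form a family as follows. It contains the link from $v$ to its $t$th ancestor whenever $v$ has rank $j$, $t$ divides $\lambda(v)$, and $\lambda(v)\ge Ct$. Two tails in a ball of radius $10t$ are within distance $20t$. Since $2Ct>4b\cdot20t$, by (F3) they lie in the same chain. By (F2), their values of $\lambda$ differ by at most $40t$. So the ball contains at most $41$ tails.

To leave a chain from a vertex with value $\lambda$, take the link of largest scale that starts there, or the edge to the parent if $\lambda<C$, and repeat. While $\lambda\ge C$, let $\tau$ be the largest power of two with $C\tau\le\lambda$. If $\tau$ does not divide $\lambda$, the hop clears the lowest set bit of $\lambda$. Once $\tau$ divides $\lambda$, this remains so, and hence there are at most $L$ hops of the first kind. After that there are at most $C$ hops for each value of $\tau$, and at most $C$ edges at the end. Thus a chain costs $O(CL)$ hops. A path to a root meets at most $L$ chains.
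\end{proof}

\subsection{Selecting the Roots}

\begin{lemma}\label{lem:crude}
One can compute deterministically, in polynomial time, $O(L^4)$ families, each a $(t,41)$-family for some $t$, such that every two vertices $x,y$ are joined by a route of length at most $16L\cdot d(x,y)$ that consists of $O(L^4)$ edges and links of these families.
\end{lemma}
\begin{proof}
Fix $x\ne y$, and let $\delta=8d(x,y)$. Since $n<2^L$, there is a radius $\rho\in\{0,\delta,\dots,(L-1)\delta\}$ with $|B(x,\rho+\delta)|\le2|B(x,\rho)|$. Say that $A$ \emph{serves} $(x,y)$ if $A\cap B(x,\rho+\delta)$ is a single vertex $a$, and $a\in B(x,\rho)$.

In that case, by (F1), both $x$ and $y$ have depth at most $(1+\eta)(\rho+\delta/8)\le\rho+5\delta/8$ in the forest for $A$. So both their roots lie in $B(x,\rho+\delta)$, and both are equal to $a$. Lemma~\ref{lem:toroot} then gives an $x$--$y$ route with $O(L^4)$ hops and length at most $2L\delta$.

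It remains to serve all pairs by $O(L^2)$ sets. Choose $i\in\{2,\dots,L+2\}$ uniformly, and put the vertices into $A$ pairwise independently with probability $p=2^{-i}$. Write $n'=|B(x,\rho)|$. With probability $1/(L+1)$ we have $1/8<pn'\le1/4$. Given this, $A$ serves $(x,y)$ with probability at least $n'(p-2n'p^2)\ge1/16$. Affine maps over the field with $2^{L+2}$ elements give a sample space of polynomial size. By enumerating it we find a set that serves at least a $1/(16(L+1))$ fraction of the pairs not yet served. After $O(L^2)$ repetitions all pairs are served.
\end{proof}

\end{document}
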